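# De-anonymization with Hidden Overlapping Communities: Planted-Clique Hardness and a Tight Threshold for Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping communities can identify a user, because no two users need belong to the same set of them. We ask whether an efficient adversary can exploit this when memberships are not published. We study two networks on $n$ users from an overlapping stochastic block model with communities of polynomial size $k$. An average user joins between $2\log n$ and $n^{o(1)}$ communities, each shared community changes edge probabilities by a polynomially small relative amount, and edges outside communities are at most weakly correlated across the networks.

Under the planted clique conjecture, there is a regime in which the minimum mean square error (MMSE) estimator re-identifies every user, while every efficient adversary re-identifies only $n^{o(1)}$ users in expectation. If edges outside communities are uncorrelated, the bound is $1+o(1)$, the score of a random guess. Under the partite form of the conjecture, the hardness is tight for dense networks. If a shared community shifts the edge probability by $\Delta$, efficient de-anonymization succeeds when $k^2\Delta^2\ge n^{1+\varepsilon}$ and fails when $k^2\Delta^2\le n^{1-\varepsilon}$. For sparse networks a gap remains between our bounds. The reduction also derives, from partite planted clique, the conjectured recovery threshold of planted dense subgraph at constant ambient density.

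## I. Introduction

A network released without names can often be re-identified by comparison with a second network on the same users [2]. In the usual framework [3], an adversary sees a published network $G_1$ and an auxiliary network $G_2$, and looks for the correspondence between their nodes.

Fu, Wu, Hu, Fu and Wang [1] brought overlapping communities into this framework. They proposed the MMSE estimator, which minimizes the expected number of mismatched users. They argued that it is hard to compute, and that overlap eases the conflict between accuracy and running time. Two questions remain.

**(i) Analytically,** their hardness argument counts the $n!$ terms of the MMSE objective. Privacy depends instead on whether *typical* networks resist *every* efficient attack.

**(ii) Algorithmically,** their adversary is handed the memberships of all users. A publisher can withhold these, and it is then unclear when overlap can still be exploited.

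We address both questions for memberships hidden in both networks. The simplest case of our results is the following. There are $Q$ communities of expected size $n^\alpha$, with $0<\alpha<1$, and an average user joins between $2\log n$ and $n^{o(1)}$ of them. Independently in each network, two users are linked with probability $\frac12+n^{-\beta}$ if they share a community and $\frac12$ otherwise, where $0<\beta<\frac12$. The numbers of re-identified users are then as follows.

| Community size | MMSE estimator | Best efficient adversary |
|---|---|---|
| $\alpha<2\beta$ | $1+o(1)$ in expectation | $1+o(1)$ in expectation |
| $2\beta<\alpha<\frac12+\beta$ | all $n$ | $1+o(1)$ in expectation |
| $\alpha>\frac12+\beta$ | all $n$ | all $n$ |

The middle entry of the last column assumes the partite planted clique conjecture. The ordinary conjecture suffices when $\alpha<\frac12+\frac\beta2$. The other entries are unconditional, and "all $n$" holds with probability $1-o(1)$.

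Our contributions have two aspects.

**1. Analytically,** we reduce planted clique to de-anonymization (Theorem 2). The reduction first hides one community at any strength polynomially below the spectral threshold. It then shows that no efficient test notices a single membership, even on events of inverse polynomial probability. Finally it deletes the memberships of two users, one at a time, until the users can be exchanged. The theorem also covers the edge-sampling model and logistic edge probability of [1] in a nonempty range of parameters.

**2. Algorithmically,** we prove that MMSE recovers the whole mapping above the statistical threshold (Theorem 3), and that a spectral algorithm does so above the spectral threshold (Theorem 4).

## II. Related Works

Statistical thresholds are known for correlated Erdős–Rényi graphs [4], and have been studied for block models with known [5] or hidden [6] communities. Efficient seedless algorithms handle constant edge correlation, both without communities [7], [8] and with disjoint ones [9], [10].

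Evidence of average-case hardness for these models comes from low-degree polynomials [11], [12]. O'Donnell, Wright, Wu and Zhou [13] derived hardness of robust graph isomorphism from random 3XOR, using gadget graphs. We know of no earlier reduction from planted clique to the matching of two correlated block models.

The closest techniques concern one planted dense subgraph or submatrix. Reductions from planted clique determine the threshold for *detecting* it [14], [15], [16]. When its size exceeds $\sqrt n$, *recovering* it is conjectured to need a stronger signal [18], and Schramm and Wein [19] proved this for low-degree polynomials. Bresler and Jiang [20] derived a detection–recovery gap from partite planted clique, without reaching the conjectured recovery threshold. Theorem 1 and Corollary 1 reach it in the Gaussian and dense cases.

We borrow rejection kernels from [14]–[16]. Multiplying a partite instance by a design matrix and restoring isotropic noise is the Bernoulli rotation of Brennan and Bresler [17]. Our addition is to simulate the first few rounds of an inference procedure *before* drawing the design, and to draw the design from the resulting posterior. These rounds resemble Bolthausen's conditioning scheme [23].

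Hardness amplification for planted clique appears in [21], [22], with hypercontractivity used in [22]. The inequality that we obtain has the form of computational differential privacy [24]. Our algorithm combines spectral projection on held-out data [25] with degree signatures in the spirit of [26].

## III. Preliminaries

### A. Definitions

*Efficient* means computable by randomized circuits of polynomial size. As in [14], real numbers are kept to polynomially many bits, and we suppress the rounding. A quantity is *negligible* if it is smaller than every inverse polynomial. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm.

**Definition 1 (Planted Clique Conjectures).** Plant a uniformly random $K$-clique in $G(N,\frac12)$. Conjecture **PC** states that, for every $\varepsilon>0$ and every sequence with $N\to\infty$ and $N^\varepsilon\le K\le N^{1/2-\varepsilon}$, no efficient algorithm finds a $K$-clique with probability tending to 1.

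Conjecture **PPC** is the same statement when the nodes are divided into $K$ known parts of equal size, and the clique takes one uniform node from each part [17].

Each conjecture follows from its detection version for circuits.

### B. Lemmas

**Lemma 1 (Matrix Bernstein Inequality [27]).** Let $X_i$ be independent centered matrices whose dimensions are polynomial in $n$. Suppose $\|X_i\|\le R$, and both $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $v^2$. Then w.o.p. $\|\sum X_i\|\le(v+R)\log^2n$.

**Lemma 2 (Forward and Reverse Hypercontractivity [28], [29]).** Let $W,W'$ be $\eta$-correlated standard Gaussian vectors, with $0<\eta<1$, and let $f,g$ take values in $[0,1]$. Then
$$(\mathbb Ef\,\mathbb Eg)^{1/(1-\eta)}\le\mathbb E f(W')g(W)\le(\mathbb Ef\,\mathbb Eg)^{1/(1+\eta)}.$$

This is the two-function form with exponents $1\mp\eta$, combined with $f^{1+\eta}\le f\le f^{1-\eta}$.

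**Lemma 3 (Rejection Kernel).** Let $b\in\{0,1\}$ be unknown, and let $\sigma\in\{\pm1\}$ have mean $b\mu$, where $\mu$ is at least an inverse polynomial. Suppose $R_0$ can be sampled and $\Lambda=dR_1/dR_0$ can be evaluated efficiently. Suppose also that $|\Lambda-1|\le\mu/2$ w.o.p. under both laws. Then $\sigma$ can be efficiently converted to a sample of $R_b$, up to negligible total variation.

*Proof.* Put $\psi=(\Lambda-1)/\mu$ where $|\Lambda-1|\le\mu/2$, and $\psi=0$ elsewhere. Draw $z\sim R_0$ repeatedly, accepting with probability $(1+\sigma\psi(z))/2\ge\frac14$. Since $\mathbb E_{R_0}\psi$ is negligible, the accepted sample has density $1+\sigma\psi$ relative to $R_0$, up to negligible error. Averaging over $\sigma$ gives $1+b\mu\psi$. This is the density of $R_b$ outside a negligible event. ∎

**Lemma 4 (Products of Weak Observations).** Consider $L$ pairs of laws, each with likelihood ratio in $[1-\kappa,1+\kappa]$ and chi-square divergence at most $\chi^2$, where $\kappa\le\frac12$. Under either product law, the likelihood ratio $\Lambda$ of the products satisfies w.o.p.
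$$|\log\Lambda|=O\big(L\chi^2+(\sqrt L\chi+\kappa)\log^2n\big).$$

*Proof.* Write one ratio as $1+y$. We have $|\log(1+y)-y|\le y^2$, $\mathbb E_0y=0$, $\mathbb E_1y=\mathbb E_0y^2\le\chi^2$ and $\mathbb E_1y^2\le2\chi^2$. So each summand of $\log\Lambda$ is bounded by $2\kappa$, and has mean and variance $O(\chi^2)$. Apply Lemma 1 to scalars. ∎

## IV. Models and Definitions

### A. Social Network Models

We use the overlapping stochastic block model [30]. Each of $n$ users joins each of $Q$ communities independently with probability $r$. Let $C_i\in\{0,1\}^Q$ be the membership vector of user $i$, let $S_q$ be community $q$, and put $N_{ij}=\langle C_i,C_j\rangle$.

Let $P_0,P_1,\dots$ be strictly positive laws on $\{0,1\}^2$, which may depend on $n$. Given the memberships, the pairs $(A_{ij},B_{ij})$ for $i<j$ are independent with laws $P_{N_{ij}}$. The network $G_1$ has adjacency matrix $A$. The network $G_2$ is $B$ relabeled by an independent uniform permutation $\pi_0$.

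The model of [1] is a special case. There, an underlying edge is present with probability $p_{N_{ij}}$ and is kept in the two networks independently with probabilities $s_1,s_2$.

| Notation | Definition | Meaning |
|---|---|---|
| $k$ | $nr$ | mean community size |
| $t$ | $Qr$ | mean number of memberships |
| $\bar t$ | $t\log^2n$ | w.o.p. bound on memberships |
| $\kappa$ | $\sup_{\ell,z}\lvert P_{\ell+1}(z)/P_\ell(z)-1\rvert$ | relative effect of a shared community |
| $\chi^2$ | $\sup_\ell\chi^2(P_{\ell+1}\Vert P_\ell)$ | its information per pair |
| $w$ | $\log\frac{P_0(1,1)P_0(0,0)}{P_0(1,0)P_0(0,1)}$ | correlation outside communities |

Note that $\chi\le\kappa$. In the sampling model, $w$ is the weight that [1] assigns to a pair with no common community.

Fix $\varepsilon>0$. We use three assumptions.

**(A1) Scaling.** We have $n^\varepsilon\le k\le n^{1-\varepsilon}$, $\;2\log n\le t\le n^{o(1)}$ and $0<\kappa\le n^{-\varepsilon}$.

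**(A2) Weak correlation outside communities.** We have $w=O(1)$ and $nw^2P_0(1,0)P_0(0,1)=o(\log n)$.

**(A3) Communities affect each network.** For either network, let $\varphi_\ell$ be its edge probability under $P_\ell$, and put $\Delta=\varphi_1-\varphi_0$. Then $\Delta^2/\varphi_0=\Omega(\chi^2)$ and $\sup_\ell|\varphi_{\ell+1}-\varphi_\ell|=O(|\Delta|)$.

The lower bounds use (A1) and (A2). The upper bounds use (A1) and (A3).

### B. Social Network De-anonymization

**Definition 2 (De-anonymization Problem).** The adversary knows the model parameters and observes $G_1,G_2$, with no memberships and no seeds. It outputs a mapping $\hat\pi$, whose *score* is $|\{i:\hat\pi(i)=\pi_0(i)\}|$.

**Definition 3 (MMSE Estimator [1]).** The MMSE estimator is the permutation with the largest expected score given $G_1,G_2$. Equivalently, it minimizes the expected squared Frobenius distance to the true permutation matrix.

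A uniformly random permutation has expected score 1.

## V. Analytical Aspect of the De-anonymization Problem

We first prove hardness for one community in Gaussian noise. We then strengthen this to a statement about one membership, transfer it to networks, and bound the score.

### A. Hardness of Recovering One Community

In the model $\mathrm{GS}(m,h,\theta)$ we observe $Y=\theta xx^\top+W$. Here $x$ is uniform among vectors in $\{0,1\}^m$ with $h$ ones, and $W$ is a *standard* matrix, meaning that all its entries are independent $N(0,1)$. Call $(m,h,\theta)$ *$\varepsilon$-subcritical* if
$$h\le m/8,\qquad 1/h\le\theta\le m^{-\varepsilon},\qquad\theta^2h^2\le m^{1-\varepsilon}.$$

**Theorem 1.** Assume PPC. Along any $\varepsilon$-subcritical sequence with $m\to\infty$, no efficient algorithm recovers $x$ from $\mathrm{GS}(m,h,\theta)$ with probability tending to 1. If also $h^2\le m^{1-\varepsilon}$, then PC suffices.

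The proof encodes the clique by random codewords. The codebook has small enough operator norm only after centering, so the encoding produces $(x-u)(x-u)^\top$, where $u$ is nearly the mean codeword. The missing terms $xu^\top+ux^\top$ cannot be computed without $x$. We therefore generate them first, and draw all codewords from the posterior that they induce. This moves the mean, so we repeat the step until the movement is harmless.

*Proof.* Suppose that a recovery algorithm exists. We use it to find planted cliques.

**1. From a graph to a Gaussian matrix.** The reduction tries every node $v$ and returns any clique of the planted size that it finds. We may therefore assume that $v$ lies in the clique. In the ordinary case, take $v$ uniform in the clique and delete it. In the partite case, take $v$ in the last part and delete that part. Let $e$ indicate the remaining clique.

Assign to each remaining pair $i<j$ its adjacency bit, and to $(i,i)$ the adjacency bit of $i$ and $v$. Given $e$, these bits are independent. They equal 1 when $e_ie_j=1$ and are fair otherwise.

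Put $\gamma=1/\log m$. Lemma 3 with $\mu=1$ converts each bit into two independent $N(\gamma e_ie_j,1)$ variables. Up to negligible error, we obtain
$$Z=\gamma ee^\top+W_Z$$
with $W_Z$ standard.

If $h^2\le m^{1-\varepsilon}$, start from an $(h+1)$-clique on $m+1$ nodes. Rescaling $Z$ and adding noise gives $\mathrm{GS}(m,h,\theta)$ with $x=e$. Since $h\ge m^\varepsilon$, this contradicts PC. The remaining steps treat the general case.

**2. Generating the linear terms.** Put $\rho=h/m$, $J=\lceil9/\varepsilon\rceil$ and $\lambda=\theta\sqrt{2J+1}$. Consider the following experiment, in which $x$ has independent Bernoulli($\rho$) coordinates.

Start with $u^{-1}=0$ and $u^0=\rho\mathbf1$. In round $j=1,\dots,J$, set $d^j=u^{j-1}-u^{j-2}$ and observe
$$Y^j=\lambda x(d^j)^\top+W^j,\qquad\bar Y^j=\lambda d^jx^\top+\bar W^j,\tag{1}$$
with fresh standard matrices $W^j,\bar W^j$. Let $u^j$ be the posterior mean of $x$ after round $j$. Call the collection of all observations the transcript $\mathcal T$.

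The vector $d^j$ is determined by earlier observations. Row $i$ of $Y^j$ and column $i$ of $\bar Y^j$ involve $x$ only through $x_i$. Hence the posterior is exactly a product measure. In round $j$, the log-odds of $x_i$ change by
$$\lambda\langle Y^j_{i\cdot}+\bar Y^j_{\cdot i},d^j\rangle-\tau_j^2=(2x_i-1)\tau_j^2+\sqrt2\,\tau_jg_{ij},\tag{2}$$
where $\tau_j=\lambda|d^j|$ and $g_{ij}$ is standard normal. In particular, $u^j$ is efficiently computable.

The reduction runs this experiment with a vector of its own. It keeps $\mathcal T$ and discards that vector.

**3. The posterior mean settles.** We have $\tau_1=\lambda\rho\sqrt m=O(m^{-\varepsilon/2})$. W.o.p. all $|g_{ij}|\le\frac12\log m$, and then (2) is at most $\tau_j\log m$ in absolute value whenever $\tau_j\le1$.

A change of $y$ in log-odds multiplies a probability by a factor between $e^{-|y|}$ and $e^{|y|}$. Induction over the $J$ rounds therefore gives
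$$u_i^j\in[\rho/2,2\rho],\qquad|u^j_i-u^{j-1}_i|\le4\rho\tau_j\log m,\qquad\tau_{j+1}\le4\tau_1\tau_j\log m.$$
Thus $\tau_j\le m^{-\varepsilon j/3}$. With $u=u^{J-1}=\sum_{j=1}^Jd^j$, we obtain
$$\|u^J-u\|_\infty\le m^{-2}.\tag{3}$$

**4. Encoding the clique.** Set
$$M=\lceil m^{-\varepsilon/4}/(\rho\theta)\rceil,\qquad K=\lceil m/M\rceil.$$
Subcriticality gives $\rho M\ge m^{3\varepsilon/4}$, $K\ge m^{\varepsilon/4}/2$ and $K/M\le2m^{-\varepsilon/2}$. A partite instance with $K+1$ parts of size $M$ has $\Theta(m)$ nodes and is covered by PPC. Apply Step 1 to it.

Split $[m]$ into blocks $I_1,\dots,I_K$ with sizes between $M/2$ and $M$. For each node of part $a$, independently draw a codeword in $\{0,1\}^{I_a}$ with independent Bernoulli($u_i^J$) coordinates. Two codewords of a block coincide with probability at most $(1-\rho/2)^{M/2}$, so w.o.p. all are distinct.

Now *define* $x$ by concatenating the codewords of the $K$ clique nodes. Given $\mathcal T$ and the clique instance, $x$ has exactly the posterior law from Step 2. Therefore $(x,\mathcal T)$ has the joint law of experiment (1).

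Let $U$ be the $m\times KM$ block-diagonal matrix whose column for a node of part $a$ is its codeword minus $u|_{I_a}$. Then $Ue=x-u$. By (3), each block is within norm 1 of a matrix with independent centered entries, which are bounded by 1 and have variance at most $2\rho$. Lemma 1 gives w.o.p.
$$\|U\|^2\le\rho M\log^5m,\qquad\text{so}\qquad(\lambda/\gamma)\|U\|^2\le1.$$

The noise in $(\lambda/\gamma)UZU^\top$ has covariance $(\lambda/\gamma)^2\,UU^\top\otimes UU^\top\preceq I$. Add independent Gaussian noise with the complementary covariance. The result is
$$Y^0=\lambda(x-u)(x-u)^\top+W^0,$$
where $W^0$ is standard conditionally on $\mathcal T$, the codebook and $e$.

**5. Assembling the instance.** The reduction outputs
$$Y=\frac{Y^0+\sum_{j=1}^J(Y^j+\bar Y^j)-\lambda uu^\top}{\sqrt{2J+1}}=\theta xx^\top+\frac{W^0+\sum_{j=1}^J(W^j+\bar W^j)}{\sqrt{2J+1}}.$$
Here $W^j$ and $\bar W^j$ are defined by (1) using the new $x$. By Step 4, up to negligible error, the $2J+1$ noise matrices are independent, standard and independent of $x$. Conditioned on $x$ having $h$ ones, $Y$ is therefore an instance of $\mathrm{GS}(m,h,\theta)$.

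Given any clique instance, this conditioning event has the same probability $\Pr(\mathrm{Bin}(m,\rho)=h)\ge1/(m+1)$. Repeat the reduction $m^2$ times with fresh randomness. W.o.p. some run satisfies the event, and the first such run has the conditional law just described.

Apply the recovery algorithm to every run. With probability $1-o(1)$ it returns $x$ on that run, and the distinct codewords reveal the clique. This contradicts PPC. ∎

### B. From Recovery to a Single Coordinate

A random guess matches a given user with probability only $1/n$. We therefore need to control tests that rarely accept.

**Lemma 5.** Under either hypothesis of Theorem 1, let $f$ be an efficient test, and put $a_b=\Pr(f(Y)=1\mid x_1=b)$. For every fixed $D>0$, all large $m$ and both values of $b$,
$$a_b\le(1+m^{-\varepsilon/8})a_{1-b}+m^{-D}.$$

*Proof.* Suppose this fails along a subsequence. Put $a'=\max(a_{1-b},m^{-D}/2)$, so that $a_b\ge(1+m^{-\varepsilon/8})a'$. Let $f$ first permute the indices $2,\dots,m$ at random. Its acceptance probability given $x$ is then $a_{x_1}$.

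Put $\eta=m^{-\varepsilon/4}$ and take $Y$ from $\mathrm{GS}(m,h,\theta/\eta)$, which is $\varepsilon/2$-subcritical. For an index $v$, let $Y^{(v)}$ be $Y$ with indices 1 and $v$ exchanged. Define
$$F_v=\Pr\Big(f\big(\eta Y^{(v)}+\sqrt{1-\eta^2}\,W'\big)=1\;\Big|\;Y\Big),$$
where $W'$ is a fresh standard matrix.

Fix $x$. The noise in the input of $f$ is $\eta$-correlated with the noise in $Y^{(v)}$. Let $E$ be any event determined by $Y$ with probability at least $m^{-2}$. Lemma 2 gives
$$\mathbb E[F_v\mid E]\ge a_b(1-O(\eta\log m))\quad\text{if }x_v=b,$$
$$\mathbb E[F_v\mid E]\le a'(1+O(\eta\log m))\quad\text{if }x_v=1-b.$$
Take $E$ to be the event that $F_v$ itself violates the relevant bound. That event must have probability less than $m^{-2}$.

Since $\eta\log m=o(m^{-\varepsilon/8})$, with probability at least $1-1/m$ a fixed threshold separates the two groups of values $F_v$ with margin at least $m^{-D-1}$. Polynomially many samples estimate all $F_v$ to this accuracy. This recovers $x$, contradicting Theorem 1. ∎

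### C. Invisibility of One Membership

We consider three alternative hypotheses.

- **(H1)** $k\chi^2\le n^{-\varepsilon}$, and the adversary is arbitrary.
- **(H2)** $k^2\chi\le n^{1-\varepsilon}$, PC holds, and the adversary is efficient.
- **(H3)** $k^2\chi\kappa\le n^{1-\varepsilon}$, PPC holds, and the adversary is efficient.

Fix nonnegative integers $N'_{ij}$, representing all communities but one, and a set $O\subseteq[n]\setminus\{1\}$. Define a law $\mathcal D_b$ of $(A,B)$ as follows. Set $y_1=b$ and $y_i=0$ for $i\in O$, and draw the other $y_i$ independently from Bernoulli($r$). Then draw the pairs independently from $P_{N'_{ij}+y_iy_j}$.

**Lemma 6.** Assume the bounds on $k$ and $\kappa$ in (A1), and one of (H1)–(H3). There is $\delta=\delta(\varepsilon)>0$ such that, for every permitted test $f$, every fixed $D$, all large $n$ and both values of $b$,
$$\mathcal D_b(f=1)\le(1+n^{-\delta})\,\mathcal D_{1-b}(f=1)+n^{-D}.\tag{4}$$
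The bound is uniform over $N'$, $O$ and, under (H2) or (H3), all tests of a given polynomial size.

*Proof.* It suffices to treat an arbitrary sequence of triples $(N',O,f)$. Uniformity follows by choosing a worst triple for each $n$.

**1. The statistical case.** Under (H1), condition on $y_2,\dots,y_n$. W.o.p. at most $2k$ pairs depend on $b$. By Lemma 4, their likelihood ratio is w.o.p. $1+O(n^{-\varepsilon/3})$ under both laws, which gives (4).

If $k\chi<1$, then $k\chi^2\le\chi\le n^{-\varepsilon}$ and this case applies. So assume from now on that $k\chi\ge1$.

**2. The Gaussian parameters.** Put $\kappa'=n^{-\varepsilon/4}$ under (H2), and $\kappa'=\kappa$ under (H3). In both cases $\chi\le\kappa\le\kappa'\le n^{-\varepsilon/4}$. Set
$$m=\lceil n\chi/\kappa'\rceil,\qquad h=\lceil rm\rceil,\qquad\theta=n^{\varepsilon/8}\kappa'.$$
Then $rm\ge1/\kappa'$. It follows that $n^{\varepsilon/4}\le m\le n$, $h\le2rm\le m/8$ and $1/h\le\theta\le m^{-\varepsilon/8}$. Moreover
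$$h^2/m\le8k^2\chi/(n\kappa').$$
Under (H2) this gives $h^2/m\le8n^{-3\varepsilon/4}$. Under (H3) it gives $\theta^2h^2/m\le8n^{-3\varepsilon/4}$. In each case Lemma 5 applies, with $\varepsilon/8$ in place of $\varepsilon$.

**3. Simulating the networks.** Take $Y$ from $\mathrm{GS}(m,h,\theta)$ conditioned on $x_1=b$. Assign *parents* in $[m]$ to the users:

- User 1 has parent 1.
- Users in $O$ have no parent.
- Each other user independently receives a uniform parent with probability $rm/h$, and no parent otherwise.

Let $y_i$ be the coordinate of $x$ at the parent of $i$, or 0 if there is no parent. Since $x$ has exactly $h$ ones, $y$ has the law required by $\mathcal D_b$.

W.o.p. each parent has at most $(\kappa'/\chi)\log^2n$ children. For parents $a\le a'$, consider the user pairs having these two parents. There are at most $(\kappa'/\chi)^2\log^4n$ of them. Their required joint law is $R_{x_ax_{a'}}$, where $R_c=\bigotimes P_{N'_{ij}+c}$. By Lemma 4, $dR_1/dR_0=1+O(\kappa'\log^4n)$ w.o.p. under both laws.

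The sign of $Y_{aa'}$ has mean $x_ax_{a'}\mu$, where $\mu\ge\theta/2$. Lemma 3 therefore converts this sign into a sample of $R_{x_ax_{a'}}$. The signs are independent given $x$. Pairs containing a parentless user are drawn directly from $P_{N'_{ij}}$.

This efficiently simulates $\mathcal D_b$ up to negligible error, without knowledge of $b$. Apply Lemma 5 to the simulation followed by $f$. ∎

### D. Hardness of De-anonymization

**Theorem 2.** Assume (A1), (A2) and one of (H1)–(H3). Then the adversary's expected score is at most $n^{o(1)}$. If $w=0$, it is at most $1+o(1)$.

*Proof.* We may let the adversary first relabel $G_1$ at random, since this preserves its expected score.

**1. Turning the attack into tests.** Given the aligned pair $(A,B)$, the test $f_j$ draws $\pi_0$, forms $G_1,G_2$ and runs the attack. It accepts if $\hat\pi(1)=\pi_0(j)$. Let $z_j=\Pr(f_j=1)$. By symmetry, the expected score is $nz_1$, and $z_2=\dots=z_n$. Since $\sum_jz_j\le1$,
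$$z_2\le1/(n-1).\tag{5}$$
Write $z_j(c_1,c_2)$ for the acceptance probability given $C_1=c_1$ and $C_2=c_2$.

**2. Deleting memberships.** Call $(c_1,c_2)$ *admissible* if the two supports are disjoint and each has size at most $\bar t$. The pair $(C_1,C_2)$ is admissible with probability $1-o(1)$.

We need a similar statement on the rare event $f_1=1$. W.o.p. all supports have size at most $\bar t$, and user 1 shares a community with at most $2k\bar t=o(n)$ users. The joint law of the memberships and $f_1$ is symmetric in users $2,\dots,n$. Therefore
$$\Pr\big(f_1=1,\ (C_1,C_2)\text{ not admissible}\big)\le o(z_1)+n^{-\omega(1)}.$$

Starting from an admissible pair, delete its memberships one at a time. When one user leaves community $q$, the other is outside $q$. Condition on all other communities and apply Lemma 6 with $D=3$, taking $O$ to consist of the other user. Then average over the conditioning.

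There are at most $2\bar t=n^{o(1)}$ deletions, so the factors $1+n^{-\delta}$ multiply to $1+o(1)$. Using (4) in both directions gives
$$z_1\le(1+o(1))z_1(0,0)+n^{-2},\qquad z_2(0,0)\le(1+o(1))z_2+n^{-2}.\tag{6}$$

**3. Exchanging the two users.** Suppose $C_1=C_2=0$, so every pair containing user 1 or 2 has law $P_0$. Let $B'$ be $B$ with these two users exchanged. Then $z_2(0,0)$ is the probability that $f_1$ accepts $(A,B')$.

The likelihood ratio of the law of $(A,B)$ to the law of $(A,B')$ is
$$\Lambda=\exp\Big(w\sum_{j\ge3}\xi_j\Big),\qquad\xi_j=(A_{1j}-A_{2j})(B_{1j}-B_{2j}).$$
If $w=0$, then $z_1(0,0)=z_2(0,0)$. Equations (5) and (6) give $nz_1\le1+o(1)$.

In general, put $\nu=2P_0(1,0)P_0(0,1)$. The $\xi_j$ are independent, and equal $1$ and $-1$ with probabilities $e^w\nu$ and $\nu$. For each fixed $c>0$,
$$\mathbb Ee^{cw\xi_j}=1+\nu\big[e^w(e^{cw}-1)+e^{-cw}-1\big]=1+O_c(\nu w^2).$$
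So (A2) gives $\mathbb E\Lambda^c=n^{o(1)}$. For any fixed $\zeta>0$, Markov's inequality with $c=3/\zeta$ gives $\Pr(\Lambda>n^\zeta)\le n^{-2}$. Hence
$$z_1(0,0)\le n^\zeta z_2(0,0)+n^{-2}.$$
Together with (5) and (6), this yields $nz_1=O(n^\zeta)$ for every $\zeta>0$. ∎

Lemma 6 also applies to a single network with a single community.

**Corollary 1 (Planted Dense Subgraph).** Assume PPC. Fix $\varphi\in(0,1)$, $\beta>0$ and $0<\alpha<\min(1,\frac12+\beta)$. Let each node join $S$ independently with probability $r=n^{\alpha-1}$. Let edges appear with probability $\varphi+n^{-\beta}$ inside $S$ and $\varphi$ elsewhere. A node chosen by an efficient algorithm lies in $S$ with probability at most $(1+o(1))r$.

*Proof.* Take $N'=0$, $O=\varnothing$, and let $B$ be independent noise. Then $\chi$ and $\kappa$ are $\Theta(n^{-\beta})$, so (H3) holds for some $\varepsilon>0$. Symmetrize the algorithm, so that its output $\hat v$ is uniform. By (4),
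$$\Pr(\hat v\in S)=nr\Pr(\hat v=1\mid1\in S)\le(1+o(1))r.\qquad∎$$

## VI. Algorithmic Aspect of the De-anonymization Problem

Throughout this section we assume (A1) and (A3). Let $H$ be the graph joining users who share a community. It is the same for both networks up to $\pi_0$. We show that $H$ identifies every user, and then recover it from each network separately.

Write $X\ll Y$ if $X\le n^{-c}Y$ for some fixed $c>0$. This notation absorbs factors $n^{o(1)}$. By Chernoff bounds, w.o.p. every user has $t_i\le\bar t$ memberships, and
$$\big||S_q|-k\big|\ll k,\qquad|S_q\cap S_{q'}|\ll k\quad(q\ne q').\tag{7}$$
In particular, $\sum_{j\ne i}N_{ij}(N_{ij}-1)\ll k$ for every $i$.

### A. From Shared Communities to Identities

**Lemma 7.** With probability $1-o(1)$, the mapping $\pi_0$ can be computed in polynomial time from $H$ and its relabeled copy.

*Proof.* By (7), $t_i$ is the integer nearest to $\deg_H(i)/k$. Define the *signature* of $i$ as the vector that counts, for each integer $\ell$, its $H$-neighbors $j$ with $t_j=\ell$. It suffices to show that signatures are distinct.

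Two users have equal membership vectors with probability $(1-2r(1-r))^Q\le n^{-4+o(1)}$. So condition on distinct vectors $C_i,C_{i'}$ of weight at most $\bar t$. Without loss of generality, some community $q$ contains $i$ but not $i'$.

Fix $\lceil10/\varepsilon\rceil$ consecutive integers $\ell$ nearest to $t$. Let $X_\ell$ count the other users with $\ell$ memberships who are adjacent to $i$ but not to $i'$. A user is counted if it joins $q$, avoids the communities of $i'$, and joins exactly $\ell-1$ others. This has probability $\Omega(r/\sqrt t)$.

Condition on the users adjacent to $i'$ but not to $i$, and on their memberships. Equal signatures now force a prescribed value of each $X_\ell$. Reveal these counts in turn. Outside a negligible event, each is conditionally binomial with $\Theta(n)$ trials and success probability between $\Omega(r/\sqrt t)$ and $o(1)$. Its largest point probability is therefore $O(t^{1/4}/\sqrt k)\le n^{-\varepsilon/3}$.

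The two signatures thus agree with probability $O(n^{-3})$. A union bound over pairs completes the proof. ∎

**Remark.** Overlap matters here. If the networks are independent given the memberships, users with the same membership vector are exchangeable. A partition into $Q$ disjoint communities would then limit the expected score of every estimator to $Q$.

For one network, put $D_{ij}=(A_{ij}-\varphi_0)/\Delta$ for $i\ne j$, and $D_{ii}=0$. Condition on memberships satisfying the bounds above. Then $\mathbb ED_{ij}=N_{ij}$ when $N_{ij}\le1$, and $\mathbb ED_{ij}=O(N_{ij})$ always. Consequently, for every $i$,
$$\sum_{j\ne i}|\mathbb ED_{ij}-N_{ij}|\ll k,\qquad\sum_{j\ne i}\big|\mathbb ED_{ij}-\mathbf1\{ij\in H\}\big|\ll k.\tag{8}$$
Also $\varphi_\ell\le2\varphi_0$ for $\ell\le\bar t$, and $|\Delta|\le\kappa\varphi_0$. By (A3), both the variance and the range of $D_{ij}$ are $O(\chi^{-2})$. Bernstein's inequality shows that an average of $L$ independent entries deviates by a fixed constant with probability $e^{-\Omega(L\chi^2)}$.

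### B. Exact Recovery by the MMSE Estimator

**Theorem 3.** Assume (A1), (A3) and $k\chi^2\ge n^\varepsilon$. Then the MMSE estimator equals $\pi_0$ with probability $1-o(1)$.

*Proof.* We recover $H$ by exhaustive search. Fix users $i,j$, and put $V'=[n]\setminus\{i,j\}$ and $k'=\lfloor k/2\rfloor$. Call a $k'$-subset $T$ of $V'$ *dense* if the average of $D$ over its pairs is at least $0.99$.

**1. A dense set lies mostly in one community.** Put $\omega_q=|T\cap S_q|/k'$. There are at most $n^{k'}$ sets $T$, and $k\log n\ll k^2\chi^2$. By (8) and a union bound, w.o.p. every such average is within $0.01$ of $\sum_q\omega_q^2$. Thus every $k'$-subset of a community is dense, and every dense set has $\sum_q\omega_q^2\ge0.98$.

Since $\sum_q\omega_q\le\bar t$, the terms with $\omega_q\le1/(100\bar t)$ contribute at most $0.01$ to the sum of squares. There are at most $100\bar t^2$ other terms, and by (7) their $\omega_q$ sum to at most $1+o(1)$. So some $\omega_q\ge0.96$. Call this community the *home* of $T$.

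**2. A short list covers all communities.** Choose a maximal family $\mathcal F$ of dense sets whose pairwise intersections have size at most $0.1k'$.

A $k'$-subset of $S_q\cap V'$ must meet some $T\in\mathcal F$ in more than $0.1k'$ users. If the home of $T$ were another community, this intersection would have size at most $(0.04+o(1))k'$. So every community is the home of a set in $\mathcal F$.

Three sets with the same home would cover at least $(3\cdot0.96-0.3)k'>|S_q|$ of its members. Hence $|\mathcal F|\le2Q$.

**3. Testing the pair.** Given the memberships, $\mathcal F$ is independent of the edges at $i$ and $j$. By (7) and (8), the average of $D_{iv}$ over $v\in T$ has mean at least $0.96-o(1)$ if $i$ belongs to the home of $T$. Otherwise its mean is at most $0.04+o(1)$.

All these averages concentrate w.o.p., because $k\chi^2\ge n^\varepsilon$. Thus $ij\in H$ exactly when, for some $T\in\mathcal F$, the averages for both $i$ and $j$ exceed $\frac12$.

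Apply this to all pairs in both networks. By Lemma 7, some estimator equals $\pi_0$ with probability $1-o(1)$. With probability $1-o(1)$, its output therefore both equals $\pi_0$ and has posterior mass above $\frac12$. A permutation with such mass uniquely maximizes the posterior probability of every coordinate, so it is the MMSE estimator. ∎

### C. Algorithm Design and Analysis

> **Algorithm 1: Projection and Signature Matching**
>
> Set $L=2\lceil10/\varepsilon\rceil+1$. Run steps 1–3 for each network and each pair $i,j$.
>
> 1. Split the other users into $L$ nearly equal parts, without looking at the edges.
> 2. For each part $V'$, let $\Pi$ project onto the top $Q$ eigenvectors of $D_{V'V'}$. The part votes yes if $\langle\Pi D_{V'i},\Pi D_{V'j}\rangle>k/(2L)$.
> 3. Declare $ij\in H$ if most parts vote yes.
> 4. Match the two estimated copies of $H$ by the signatures of Lemma 7.

**Theorem 4.** Assume (A1), (A3) and $k^2\chi^2\ge n^{1+\varepsilon}$. Algorithm 1 runs in polynomial time and returns $\pi_0$ with probability $1-o(1)$.

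*Proof.* The algorithm uses $O(n^2)$ eigendecompositions. Fix a pair and a part $V'$, and let $\Gamma$ be the membership matrix of $V'$.

**1. The signal space.** We have $\mathbb E\Gamma^\top\Gamma=|V'|\big(r(1-r)I+r^2\mathbf1\mathbf1^\top\big)$. Restrict the rows to have weight at most $\bar t$, which changes this expectation negligibly. Lemma 1 then gives w.o.p.
$$\|\Gamma^\top\Gamma-\mathbb E\Gamma^\top\Gamma\|\le n^{o(1)}\sqrt k.$$
So the $Q$ nonzero eigenvalues of $\Gamma\Gamma^\top$ are at least $k/(2L)$, and
$$|\Gamma C_i|^2\le n^{o(1)}k,\qquad\langle\Gamma C_i,\Gamma C_j\rangle=(k/L)N_{ij}+o(k).\tag{9}$$
Condition on memberships for which these facts hold for all pairs and parts.

**2. Accuracy of the projection.** By (8) and Lemma 1, w.o.p.
$$\|D_{V'V'}-\Gamma\Gamma^\top\|\le\|\mathbb ED_{V'V'}-\Gamma\Gamma^\top\|+O\big((\sqrt n/\chi+\chi^{-2})\log^2n\big)\ll k.$$
The Davis–Kahan theorem [31] bounds the distance between spectral projections by a constant times the perturbation norm divided by the spectral gap. Thus $\Pi$ differs from the projection onto the columns of $\Gamma$ by $\ll1$ in norm.

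**3. The votes.** Write $D_{V'i}=\Gamma C_i+e_i+g_i$, where $g_i$ is centered and $e_i$ is deterministic. The entries of $e_i$ are $O(\bar t)$, so (8) gives $|e_i|^2\ll k$.

The vector $g_i$ has independent coordinates and is independent of $\Pi$. Therefore
$$\mathbb E|\Pi g_i|^2=O(Q/\chi^2)\le kn^{-\varepsilon+o(1)}.$$
By Markov's inequality, with probability at least $1-n^{-\varepsilon/3}$ we have $|\Pi D_{V'i}-\Gamma C_i|\ll\sqrt k$, and likewise for $j$. By (9), the vote is then correct.

Different parts use disjoint edges, so their votes are independent given the memberships. The majority is wrong with probability at most $2^Ln^{-\varepsilon L/6}=O(n^{-3})$. A union bound and Lemma 7 finish the proof. ∎

## VII. Consequences for Concrete Network Models

Let $k=n^\alpha$ with $0<\alpha<1$, and let $2\log n\le t\le n^{o(1)}$.

### A. Dense Networks

Suppose the networks are independent given the memberships, with edge probabilities $\varphi_0=\frac12$ and $\varphi_\ell=\frac12+n^{-\beta}$ for $\ell\ge1$. Then $w=0$, both $\chi$ and $\kappa$ are $\Theta(n^{-\beta})$, and (A1)–(A3) hold. Theorems 2–4 give the table in Section I.

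The same table holds in the sampling model with $s_1=s_2=\frac12$, $p_0=1$ and $p_\ell=1-n^{-\beta}$ for $\ell\ge1$. More generally, (H3) and Theorem 4 meet in the exponent whenever $\kappa=O(\chi)$. This is so whenever all the probabilities $P_\ell(z)$ are bounded away from zero.

### B. The Logistic Sampling Model

Take the edge probability $p_\ell=1/(1+ae^{-\ell})$ of [1]. Let $a=n^{-\beta}$ and $s_1=s_2=n^{-\sigma}$, where $\beta,\sigma>0$ and $\beta+\sigma\ge\frac12$. Then
$$\kappa=\Theta(n^{-\beta}),\qquad\chi^2=\Theta(n^{-2\beta-\sigma}),\qquad w=\Theta(n^{-\beta}),$$
and $P_0(1,0)P_0(0,1)=\Theta(n^{-2\sigma})$. So (A1)–(A3) hold, and we obtain the following.

- If $\alpha<2\beta+\sigma$, every estimator has expected score at most $n^{o(1)}$.
- If $\alpha>2\beta+\sigma$, MMSE is exact with probability $1-o(1)$.
- If $\alpha<\frac12+\frac\beta2+\frac\sigma4$, PC limits every efficient adversary to expected score $n^{o(1)}$. Under PPC this extends to $\alpha<\frac12+\beta+\frac\sigma4$.
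- If $\alpha>\frac12+\beta+\frac\sigma2$, Algorithm 1 is exact with probability $1-o(1)$.

For example, at $\alpha=0.6$, $\beta=0.02$ and $\sigma=0.5$, PC implies that every efficient attack falls short of the MMSE score by a factor $n^{1-o(1)}$.

## VIII. Conclusion

Under planted clique assumptions, hidden overlapping communities can determine every user's identity while giving an efficient adversary essentially no advantage. For dense networks satisfying (A1)–(A3), we located the exponents of the statistical threshold and, under PPC, of the computational threshold.

The lower bounds require memberships hidden in both networks, a polynomially small effect of each community, and weak correlation outside communities. They do not establish hardness for correlated Erdős–Rényi graphs, or for an adversary who knows the memberships in one network. For sparse networks, the range between (H3) and Theorem 4 remains open.
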